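\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimizing Occupation Time with Periodic Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound from both sides the least expected lifetime that an individual spends in debt when she trades only once every $h$ years. As in the model of Bayraktar and Young, she consumes at a constant rate, has an exponential lifetime, and is regarded as permanently in debt once her wealth reaches $-L$. The market is Black--Scholes with a positive interest rate, and initial wealth is fixed below the safe level. The minimum exceeds its continuous-time value, which is of order $1/L$, by exactly the order $\sqrt{h/L}+h$, uniformly over small $h$ and large $L$. Rebalancing to the continuous-time optimal position loses at least the order $\sqrt h$, however large $L$ is, and so can be worse than the best strategy by an unbounded factor. If $h\to0$ and $Lh\to\infty$, the minimum is asymptotic to $h$ times the minimum probability of lifetime ruin.
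\end{abstract}
\maketitle

\section{Introduction}

We determine how far an individual who trades at equally spaced dates can reduce the expected time for which her wealth is negative. \citet{BY} solve this {\it occupation time} problem under continuous trading. They stop the game if wealth reaches a level $-L$ and find the minimum $M_L$ explicitly. They also show that $M_L\to0$ as $L\to\infty$, while the optimal position in debt grows like $L$. \citet{ABY}, \citet{CY}, \citet{LY}, and \citet{SW} study related criteria for drawdown, poverty, and Parisian ruin, all with continuous trading.

Our motivation is a question in Section 4.1 of \citet{BY}. They suggest that a retiree move to their optimal position once a year and do nothing in between. They point to \citet{MY} for the near optimality of such a scheme in the ruin problem, and they leave the analysis for occupation time open. We carry it out for a constant hazard rate, in which case the restriction on trading is the only source of error.

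Let $V_{L,h}$ be the minimum when trades are $h$ years apart. Assume that interest is positive, and fix an initial wealth below the safe level. For small $h$ and large $L$, we prove the following.
\begin{enumerate}
\item $V_{L,h}-M_L$ lies between two positive constant multiples of $\sqrt{h/L}+h$ (Theorem~\ref{thm:main}). The lower bound covers all history-dependent strategies, with short sales allowed. An explicit rule attains this order. When $Lh$ is small, it holds an amount of order $\sqrt L$, rather than $L$, just below zero wealth.
\item The suggested scheme loses at least a constant multiple of $\sqrt h$ (Proposition~\ref{prop:sampled}). As $h\to 0$, it reproduces $M_L$ to leading order if and only if $L^2h\to0$. The best strategy does so if and only if $Lh\to0$.
\item If $h\to0$ and $Lh\to\infty$, then $V_{L,h}/h$ converges to the minimum probability of lifetime ruin found by \citet{Young} (Theorem~\ref{thm:limit}). For non-positive initial wealth, we compute $\lim_{L\to\infty}V_{L,h}$ exactly for every $h$ (Proposition~\ref{prop:exact}).
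\end{enumerate}

For smooth target portfolios, the loss from periodic rebalancing is of order $h$; see \citet{Rogers} and \citet{ELM}. \citet{GT} obtain slower rates for hedging errors when a payoff is irregular at maturity. For general control problems with Lipschitz data and compact control sets, \citet{Krylov} and \citet{JPR} bound the loss from piecewise constant controls by $O(h^{1/6})$ and $O(h^{1/4})$, respectively. Those bounds do not apply here, because the running cost is discontinuous and the controls are unbounded. Our rates come from a jump of order $L$ in the optimal position at zero wealth. We use the standard device of completing the square in the Hamilton--Jacobi--Bellman (HJB) equation, together with a count of passages in the spirit of L\'evy's downcrossing theorem.

Section~\ref{sec:min} sets up the model and proves the two-sided bound. Section~\ref{sec:prop} treats the suggested scheme and large credit limits. Section~\ref{sec:ext} records what remains open, and the Appendix proves two lemmas.

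\section{Minimizing Expected Occupation Time at Fixed Trading Dates}\label{sec:min}

We describe the model in Section~\ref{sec:model} and express the loss of a strategy as an integral in Section~\ref{sec:verf}. We bound that integral from below in Section~\ref{sec:lower} and from above in Section~\ref{sec:upper}.

\subsection{Financial model}\label{sec:model}

The riskless rate is $r>0$. The risky asset follows $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$, with $\mu>r$, $\sigma>0$, and $B$ a Brownian motion for a filtration $\{\F_t\}$. The individual consumes at rate $c>0$ and dies at an independent exponential time with rate $\la>0$. Write
\[
\alpha=\mu-r,\qquad \nu=\alpha-\tfrac12\sigma^2,\qquad \delta=\frac{\alpha^2}{2\sigma^2},\qquad b=\frac cr,\qquad N=b+L .
\]
We replace wealth $W$ by the shortfall $X=b-W$ from the safe level $b$, and initial wealth $w$ by $x=b-w$. If $\pi_t$ is the amount held in the risky asset, then
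\[
dX_t=(rX_t-\alpha\pi_t)\,dt-\sigma\pi_t\,dB_t,\qquad X_0=x .
\]
The individual is in debt when $X>b$, and the game stops at $\tau=\inf\{t:X_t\ge N\}$. After integrating out the time of death, the criterion of \citet{BY} becomes
\begin{equation}\label{eq:J}
J_L(x;\pi)=\E\left[\int_0^\tau e^{-\la t}\one_{\{X_t>b\}}\,dt+\frac{e^{-\la\tau}}{\la}\right]
=\E\int_0^\infty e^{-\la t}\one_{\{X_t>b\ \text{or}\ t\ge\tau\}}\,dt .
\end{equation}
We allow $L=\infty$, with $\tau=\infty$. The second expression shows that $J_L$ decreases to $J_\infty$ as $L\to\infty$. Let $M_L(x)$ be the infimum of $J_L$ over all adapted, locally square-integrable $\pi$.

An {\it $h$-strategy} chooses a real, $\F_{nh}$-measurable amount $a_n$ at each date $nh$ and keeps the shares until the next date. That is, $\pi_t=a_nS_t/S_{nh}$ for $nh\le t<(n+1)h$. Consumption is paid from the riskless account, and wealth is observed continuously in \eqref{eq:J}. Let $V_{L,h}(x)$ be the infimum of $J_L$ over $h$-strategies.

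Consider an interval without trades that starts with shortfall $y$ and position $a$. Restart the clock at its beginning, and put $Z_t=e^{\nu t+\sigma B_t}-1$. Then
\begin{equation}\label{eq:hold}
X_t=e^{rt}(y-aZ_t),\qquad \pi_t=e^{rt}a(1+Z_t),\qquad X_t+\pi_t=e^{rt}(y+a).
\end{equation}
Let $\Phi$ be the standard normal distribution function. If $y>0$ and $t>0$, then for every $a$,
\begin{equation}\label{eq:q}
\P(X_t>y)\ge\P(aZ_t\le0)\ge q(t):=\Phi\big(-|\nu|\sqrt t/\sigma\big).
\end{equation}

The letters $k$ and $K$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $(r,\mu,\sigma,\la,c)$, and so does the threshold implied by ``$h$ small.'' We write $f\asymp g$ for $kg\le f\le Kg$. We always take $L\ge1$, so that $N\asymp L$.

\subsection{A verification identity}\label{sec:verf}

Let $\gamma_1>1$ and $\gamma_2<0$ be the roots of $\delta\gamma^2-(r-\la+\delta)\gamma-\la=0$. Define
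\[
p=\frac{\gamma_1}{\gamma_1-1}>1,\qquad \kappa=\frac{\alpha}{\sigma^2(p-1)},\qquad \bar\psi(x)=\left(\frac{x^+}{b}\right)^p,\qquad\psi=\min(\bar\psi,1).
\]
By \citet{Young}, $\psi$ is the minimum probability of lifetime ruin, and the position $\kappa x$ attains it.

Let $L<\infty$ and write $u=M_L$. We use the following facts from Theorem 2.2 and Corollary 2.1 of \citet{BY}. The function $u$ is convex and $C^1$ on $(-\infty,N]$. It vanishes for $x\le0$, equals $\beta x^p$ on $[0,b]$ for some $\beta>0$, and has $u(N)=1/\la$. On $[b,N]$, we have $u'(x)=y_L\,\chi(x/N)$, in which $y_L>0$ and $\chi$ is the inverse of
\begin{equation}\label{eq:chi}
v\mapsto\frac{\gamma_1(1-\gamma_2)v^{\gamma_1-1}+(\gamma_1-1)\gamma_2v^{\gamma_2-1}}{\gamma_1-\gamma_2},\qquad 0<v\le1 .
\end{equation}
On $(0,b)\cup(b,N)$, the optimal position $\pi^*$ and the HJB equation are
\begin{equation}\label{eq:HJB}
\pi^*=\frac{\alpha}{\sigma^2}\,\frac{u'}{u''},\qquad \la u=\one_{\{x>b\}}+rxu'-\frac\alpha2\,\pi^*u' .
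\end{equation}
We set $\pi^*(x)=\kappa x^+$ for $x\le b$, which agrees with \eqref{eq:HJB}. Write $\pi_-=\kappa b$ and $\pi_+=\pi^*(b+)$.

\begin{lemma}\label{lem:u}
Uniformly in $1\le L<\infty$:
\begin{enumerate}
\item[(i)] $\beta\asymp1/N$ and $u(x)\le Kx^+/N$;
\item[(ii)] on $(b,N)$, we have $u''\asymp N^{-2}$, $\pi^*\asymp N$, and $|(\pi^*)'|\le K$;
\item[(iii)] $\pi_+-\pi_-\ge kN$;
\item[(iv)] $\psi-\la u\ge k\psi$ on $(0,b+L/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map \eqref{eq:chi} has a positive derivative and runs from $-\infty$ to $1$. Hence $\chi$ and $\chi'$ are smooth and positive on $[0,1]$, and they do not depend on $L$. From $1/\la=\int_0^Nu'$, we get $\chi(0)y_LL\le1/\la\le y_LN$. Thus $u'\asymp1/N$ on $[b,N]$, and (i) and (ii) follow. Subtracting the one-sided limits of \eqref{eq:HJB} at $b$ gives $\pi_+-\pi_-=2/(\alpha u'(b))$, which proves (iii). For $b\le x\le b+L/2$, we have $1-\la u(x)=\la\int_x^Nu'\ge k$. For $x<b$, we have $\psi(x)-\la u(x)=\psi(x)(1-\la u(b))$. This proves (iv).
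\end{proof}

Define the {\it loss rate} by $\ell(x,\pi)=\frac12\sigma^2u''(x)(\pi-\pi^*(x))^2$ on $(0,b)\cup(b,N)$, and by $\ell=0$ elsewhere.

\begin{lemma}\label{lem:identity}
For $x<N$ and every $h$-strategy,
\begin{equation}\label{eq:identity}
J_L(x;\pi)-u(x)=\E\int_0^\tau e^{-\la t}\ell(X_t,\pi_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The derivative $u'$ is absolutely continuous, and by \eqref{eq:hold}, $X$ spends no time at $b$. It\^o's formula and \eqref{eq:HJB} show that
\[
e^{-\la t}u(X_t)+\int_0^te^{-\la s}\one_{\{X_s>b\}}\,ds-\int_0^te^{-\la s}\ell(X_s,\pi_s)\,ds,
\]
stopped at $\tau$, is a local martingale. The first two terms are bounded and the last integral is non-decreasing. Localize and pass to the limit.
\end{proof}

The same calculation shows that $e^{-\la t}\bar\psi(X_t)$ is a local submartingale, with drift
\begin{equation}\label{eq:psidrift}
\tfrac12\sigma^2e^{-\la t}\,\bar\psi''(X_t)\,(\pi_t-\kappa X_t)^2\,\one_{\{X_t>0\}} .
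\end{equation}
We also need some elementary estimates for $Z$, which we prove in the Appendix.

\begin{lemma}\label{lem:Z}
Let $f_t$ be the density of $Z_t$. For $0<t\le1$, $m\ge0$, and $\zeta>0$,
\begin{equation}\label{eq:mom}
\E\sup_{s\le t}|Z_s|^m\le K_mt^{m/2},\qquad \zeta f_t(\zeta)\le K_m(\sqrt t/\zeta)^m .
\end{equation}
Let $t$ be small, and let $\xi_s=\pm Z_{st}/\sqrt t$ for $0\le s\le1$, with either sign. Then
\begin{align}
&\P\big(\sup|\xi|\le\tfrac12,\ \xi\ge0\text{ on }[\tfrac12,1]\big)\ge k,\label{eq:tube}\\
&\P\big(\sup|\xi|\le3,\ \xi_s\in H\big)\ge k|H|\quad\text{for $s\in[\tfrac12,1]$ and intervals $H\subset[-2,2]$.}\label{eq:dens}
\end{align}
\end{lemma}

\subsection{A lower bound}\label{sec:lower}

We show that each passage through zero wealth forces a loss, and that a good strategy must make many passages. Let $Q$ be one of the two numbers
\[
Q_1=\sqrt{\pi_-\pi_+}+N\sqrt h,\qquad Q_2=\tfrac12(\pi_-+\pi_+).
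\]
By Lemma~\ref{lem:u}, for small $h$ either choice satisfies
\begin{equation}\label{eq:Q}
(1+k)\pi_-\le Q\le(1-k)\pi_+ .
\end{equation}
Put
\[
\Delta=Q\sqrt h,\qquad I=(b-5\Delta,\,b+5\Delta),\qquad \Lambda=\Delta\min(\Delta,1)/N .
\]
Because $k\sqrt h\le\Delta\le KN\sqrt h$, for small $h$ we have
\begin{equation}\label{eq:small}
b+5\Delta<N,\qquad (e^{rh}-1)(b+4\Delta)\le\Delta/4 .
\end{equation}

\begin{lemma}\label{lem:passage}
Let $h$ be small, and let $\rho$ be a stopping time with $X_\rho=b$ on $\{\rho<\tau\}$. Let $\rho'$ be the first trading date strictly after $\rho$. Let $\eta$ be the earlier of $\rho'+h$ and the first exit from $I$ after $\rho$. Then every $h$-strategy satisfies, on $\{\rho<\tau\}$,
\[
\E\left[\int_\rho^\eta\ell(X_t,\pi_t)\,dt\,\Big|\,\F_\rho\right]\ge k\min(h,\Lambda).
\]
If $|a_n|\ge Q$ whenever $nh<\tau$ and $b<X_{nh}\le b+\Delta$, then the right side may be replaced by $k\Lambda$.
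\end{lemma}

\begin{proof}
Consider an interval without trades, of length $\theta\le h$, that starts with shortfall $y\in[b,b+\Delta]$ and position $a$.

\smallskip\noindent{\it Case A: $|a|\sqrt\theta\ge\Delta$.} Put $\theta'=\Delta^2/a^2\le\theta$ and $\xi_s=-\sgn(a)Z_{s\theta'}/\sqrt{\theta'}$, so that $X_{s\theta'}=e^{rs\theta'}(y+\Delta\xi_s)$. On $\{\sup|\xi|\le3\}$, the process $X$ stays in $I$ up to time $\theta'$ by \eqref{eq:small}, and $|\pi_t|\ge(1-3\sqrt h)|a|$.

Let $\Delta'=\frac12\min(\Delta,b)$. On $(b-\Delta',b)$ we have $u''\ge k/N$ and $0<\pi^*<\pi_-$. Also, $|a|\ge Q\ge(1+k)\pi_-$. Hence, on the event above, $\ell\ge ka^2/N$ whenever $X_t\in(b-\Delta',b)$. The condition $X_{s\theta'}\in(b-\Delta',b)$ says that $\xi_s$ lies in an interval of length at least $\Delta'/(2\Delta)$. By \eqref{eq:small}, that interval is contained in $[-2,0]$. Thus \eqref{eq:dens} shows that the expected loss before leaving $I$ is at least
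\[
k\,\frac{a^2}{N}\cdot\frac{\theta'}2\cdot\frac{\Delta'}{2\Delta}\ge k\Lambda .
\]

\smallskip\noindent{\it Case B: $|a|\sqrt\theta<\Delta$.} Write $X_{s\theta}=e^{rs\theta}(y+|a|\sqrt\theta\,\xi_s)$. On the event in \eqref{eq:tube}, $X$ stays in $(y-\Delta,y+\Delta)\subset I$, and $X_t>y\ge b$ for $t\in[\theta/2,\theta]$.

Suppose also that $\theta=h$. Then $|a|<Q$, so on this event and for $t\in[h/2,h]$,
\[
|\pi_t|\le(1+K\sqrt h)Q,\qquad \pi^*(X_t)\ge\pi_+-K\Delta\ge(1-K\sqrt h)\pi_+ .
\]
By \eqref{eq:Q} and Lemma~\ref{lem:u}(ii), $\ell\ge k$ at these times. The expected loss before leaving $I$ is therefore at least $kh$.

\smallskip
Apply this dichotomy to $[\rho,\rho']$, with $y=b$, $a=\pi_\rho$, and $\theta=\rho'-\rho$, all of which are known at time $\rho$. In Case A we are done. In Case B, with conditional probability at least $k$, the process stays in $I$ and $X_{\rho'}\in(b,b+\Delta)$. We then apply the dichotomy to $[\rho',\rho'+h]$, for which $\theta=h$. Under the additional assumption, this second interval falls in Case A.
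\end{proof}

\begin{proposition}\label{prop:lower}
Let $1\le L<\infty$ and $0<x\le b+L/2$, and let $h$ be small. Every $h$-strategy satisfies
\[
J_L(x;\pi)-u(x)\ge k\psi(x)\big(\sqrt{h/N}+h\big).
\]
If $a_n=\pi^*(X_{nh})$ at every date before $\tau$ at which $X_{nh}>b$, then $J_L(x;\pi)-u(x)\ge k\psi(x)\sqrt h$.
\end{proposition}

\begin{proof}
Put $\eta_0=0$ and $\rho_j=\tau\wedge\inf\{t\ge\eta_{j-1}:X_t=b\}$. If $\rho_j<\tau$, define $\eta_j$ from $\rho_j$ as in Lemma~\ref{lem:passage}; otherwise, put $\eta_j=\tau$. During a passage $[\rho_j,\eta_j]$ with $\rho_j<\tau$, either $X$ moves by $5\Delta$ or time advances by at least $h$. Hence $\eta_j\to\tau$. Define
\[
\mathcal N=\E\sum_{j\ge1}e^{-\la\rho_j}\one_{\{\rho_j<\tau\}},\qquad D=J_L(x;\pi)-u(x).
\]
Let $k\Lambda'$ be the bound of Lemma~\ref{lem:passage}, with $\Lambda'=\min(h,\Lambda)$ or $\Lambda'=\Lambda$. A passage lasts at most $2h$, so \eqref{eq:identity} gives $D\ge k\Lambda'\mathcal N$.

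To estimate $\mathcal N$, consider the bounded process
\[
Y_t=e^{-\la t}\psi(X_t)+\la\int_0^te^{-\la s}\one_{\{X_s>b\}}\,ds .
\]
We have $Y_0=\psi(x)$ and $\E Y_\tau=\la J_L(x;\pi)$. On $[\eta_{j-1},\rho_j]$, the process $X$ stays on one side of $b$. If it is above $b$, then $Y$ is constant; if it is below, then $Y$ is a submartingale by \eqref{eq:psidrift}. Because $\psi$ is Lipschitz with values in $[0,1]$, on $\{\rho_j<\tau\}$ we have
\[
Y_{\eta_j}-Y_{\rho_j}\ge-e^{-\la\rho_j}\big(2\la h+1-\psi(X_{\eta_j})\big)\ge-Ke^{-\la\rho_j}\min(\Delta,1).
\]
Summing over $j$ and using Lemma~\ref{lem:u}(iv), we obtain
\[
K\min(\Delta,1)\,\mathcal N\ge\psi(x)-\la J_L(x;\pi)\ge k\psi(x)-\la D .
\]
Combine this with $D\ge k\Lambda'\mathcal N$. Since $\Lambda'/\min(\Delta,1)\le\Delta/N\le K$, the term $\la D$ can be absorbed, and
\begin{equation}\label{eq:D}
D\ge k\psi(x)\,\Lambda'/\min(\Delta,1).
\end{equation}

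For the first assertion, take $Q=Q_1$. Then $\Delta\asymp\sqrt{Nh}+Nh$, so $\Lambda\ge kh$, and the right side of \eqref{eq:D} is at least $k\psi(x)\max(h/\Delta,h)$. If $Nh\le1$, then $h/\Delta\ge k\sqrt{h/N}$. If $Nh>1$, then $h>\sqrt{h/N}$.

For the second assertion, take $Q=Q_2\asymp N$. On $(b,b+\Delta]$ we have $\pi^*\ge(1-K\sqrt h)\pi_+\ge Q$. Thus we may use $\Lambda'=\Lambda$, and \eqref{eq:D} gives $D\ge k\psi(x)\Delta/N\ge k\psi(x)\sqrt h$.
\end{proof}

\subsection{A matching strategy}\label{sec:upper}

The following heuristic explains our choice of strategy. Suppose that the position near zero wealth is $Q$, with $1\ll Q\ll N$. The loss rate is then of order $Q^2/N$ out of debt and of order $1$ in debt. There are about $1/(Q\sqrt h)$ passages, each lasting about $h$. The total loss is about $\sqrt h\,(Q/N+1/Q)$, which is smallest at $Q=\sqrt N$.

Now let $Q\ge\sqrt N$ be arbitrary, and put $\Delta=Q\sqrt h$ and $z=z(x)=(x-b)/\Delta$. The {\it capped rule} holds $a_n=a(X_{nh})$ at dates before $\tau$, and nothing at later dates, in which
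\begin{equation}\label{eq:rule}
a(x)=\begin{cases}\kappa x^+,&x\le b,\\ \min\big\{\pi^*(x),\ Q(1+z)^{3/4}\big\},&b<x<N.\end{cases}
\end{equation}

\begin{proposition}\label{prop:upper}
There is a constant $\Delta_0\in(0,1)$ such that, if $1\le L<\infty$, $Q\ge\sqrt N$, and $\Delta\le\Delta_0$, then the capped rule satisfies
\[
J_L(x;\pi)\le(1+K\Delta)\,u(x)+Kh\qquad\text{for all }x<N .
\]
\end{proposition}

\begin{proof}
Note that $h\le Nh\le\Delta^2$, so $h$ is small when $\Delta_0$ is. For $b<x<N$,
\[
Q(1+z)^{3/4}\ge\Delta_0^{-3/4}N^{1/2}(x-b)^{3/4}\ge\Delta_0^{-3/4}(x-b).
\]
Hence $a(x)\ge k\max(x,\sqrt N)$ on $(b,N)$. For small $\Delta_0$, the cap is inactive on $[b+L/2,N)$. By the last formula in \eqref{eq:hold}, $0\le\pi_t\le KN$ whenever $0<X_t<N$ and $t<\tau$. In particular, $\ell\le K$ in debt. Define
\[
\omega(x)=\frac{a(x)^2}{N}(1+z)^{-3/2}\,\one_{\{b<x<b+L/2\}},\qquad \varrho(x)=\E^x\int_0^{h\wedge\tau}\ell(X_t,\pi_t)\,dt .
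\]
Where the cap is active, $\omega=Q^2/N\ge1$. Clearly $\varrho(x)=0$ for $x\le0$.

\smallskip\noindent{\it Step 1: a period that starts at $0<x\le b$.} Here $X_t=xe^{rt}(1-\kappa Z_t)$ and $\pi_t-\kappa X_t=\kappa(1+\kappa)xe^{rt}Z_t$. Thus
\begin{equation}\label{eq:smooth}
\E\big[X_t^{p-2}(\pi_t-\kappa X_t)^2;\,X_t>0\big]\le K\,\E\big[Z_t^2(1-\kappa Z_t)^{p-2};\,Z_t<1/\kappa\big]\le Kt .
\end{equation}
For the last inequality, note that $1-\kappa Z_t\in[\frac12,1+\kappa]$ when $Z_t\le1/(2\kappa)$. On the remaining range, $f_t\le Kt$ by \eqref{eq:mom}, and the singularity is integrable because $p>1$. So the time out of debt contributes at most $Kh^2$ to $\varrho(x)$.

The time in debt contributes at most $Kh\,\P(\rho<h)$, in which $\rho$ is the hitting time of $b$. On $\{\rho<h\}$ we have $0\le\pi_\rho\le K$ by \eqref{eq:hold}. Apply \eqref{eq:tube} to $[\rho,h]$. With conditional probability at least $k$, the process $X$ stays within $K\sqrt h\le K\Delta$ of $b$ and ends above $b$. In that case, for small $\Delta_0$, we have $\tau>h$ and $\omega(X_h)\ge k$. Therefore,
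\begin{equation}\label{eq:step1}
\varrho(x)\le Kh^2+Kh\,\E^x\big[\one_{\{\tau>h\}}\,\omega(X_h)\big].
\end{equation}

\smallskip\noindent{\it Step 2: a period that starts at $b<x<N$.} Write $a=a(x)$. If the cap is active, the time in debt contributes at most $Kh\le Kh\omega(x)$. Otherwise, Lemma~\ref{lem:u}(ii) gives $|\pi_t-\pi^*(X_t)|\le KN(t+|Z_t|)$ in debt, and the contribution is at most $Kh^2$.

When $0<X_t<b$, both $\pi_t$ and $\pi^*(X_t)$ lie in $[0,Ka]$, so $\ell\le Ka^2X_t^{p-2}/N$. We claim that
\begin{equation}\label{eq:cross}
\E\big[X_t^{p-2};\,0<X_t<b\big]\le K\min\Big\{1,\Big(\frac{a\sqrt h}{x-b}\Big)^6\Big\},\qquad t\le h .
\end{equation}
For the range $(b/2,b)$, this follows from $\P(X_t<b)\le\P(aZ_t>x-b)$ and \eqref{eq:mom}. At a point $y\in(0,b/2]$, the density of $X_t$ is $e^{-rt}\zeta f_t(\zeta)/(a\zeta)$, in which $a\zeta=x-e^{-rt}y\ge\max(b/2,\,x-b)$. By \eqref{eq:mom}, this density is at most the right side of \eqref{eq:cross}. Since $y^{p-2}$ is integrable, the claim follows.

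Because $a\sqrt h\le\Delta(1+z)^{3/4}$, the right side of \eqref{eq:cross} is at most $K(1+z)^{-3/2}$. If $x\ge b+L/2$, it is also at most $Kh^3$, and the contribution to $\varrho(x)$ is at most $KNh^4\le Kh^2$. Altogether,
\begin{equation}\label{eq:step2}
\varrho(x)\le Kh^2+Kh\,\omega(x).
\end{equation}

\smallskip\noindent{\it Step 3: summation.} Write $J=J_L(x;\pi)$. From \eqref{eq:identity}, \eqref{eq:step1}, and \eqref{eq:step2},
\begin{equation}\label{eq:sum}
J-u(x)\le Kh+K\Sigma,\qquad \Sigma=h\sum_{n\ge0}e^{-\la nh}\,\E\big[\one_{\{nh<\tau\}}\,\omega(X_{nh})\big].
\end{equation}
Let $\phi$ be the $C^1$ function that vanishes on $(-\infty,b]$ and has $\phi''=\Delta^{-1}(1+z)^{-3/2}$ on $(b,\infty)$. Then $0\le\phi'\le2$, and $0\le\phi\le2N$ on $(-\infty,N]$. It\^o's formula and localization give
\begin{equation}\label{eq:phi}
\frac{\sigma^2}2\,\E\int_0^\tau e^{-\la t}\pi_t^2\phi''(X_t)\,dt
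\le\E\left[e^{-\la\tau}\phi(N)+\int_0^\tau e^{-\la t}\big(\la\phi(X_t)+\alpha\pi_t\phi'(X_t)\big)\,dt\right]\le KNJ .
\end{equation}
The last step holds because the integrand on the right vanishes out of debt.

Consider a period that starts at $y\in(b,b+L/2)$, and the event in \eqref{eq:tube} with $\xi_s=-Z_{sh}/\sqrt h$. On this event $\tau>h$, because $a(y)\sqrt h\le KN\sqrt h$. Moreover, for $t\in[h/2,h]$,
\[
\pi_t\ge a(y)/2,\qquad 0<z(X_t)\le K(1+z(y)),
\]
because $a(y)\sqrt h\le\Delta(1+z(y))$ and $h\le\Delta$. The period therefore adds at least $khN\omega(y)/\Delta$, times its initial discount factor, to the left side of \eqref{eq:phi}. It follows that $\Sigma\le K\Delta J$. Substitute this into \eqref{eq:sum} and take $\Delta_0$ so small that $K\Delta_0\le\frac12$.
\end{proof}

Put $N'=\Delta_0^2/h$ and $L'=N'-b$, so that $L'\ge1$ for small $h$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:u}(i), the capped rule for the limit $L'$ with $Q=\sqrt{N'}$ satisfies
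\begin{equation}\label{eq:Lprime}
J_{L'}(y;\pi)\le Kh(1+y^+)\qquad\text{for all }y\in\R .
\end{equation}
For $y\ge N'$, this holds because the cost is $1/\la$.

\begin{thm}\label{thm:main}
Fix $w<c/r$, and let $x=c/r-w$ and $L_0=\max(1,-2w)$. There are positive constants $k$, $K$, and $h_0$, depending only on $w$ and $(r,\mu,\sigma,\la,c)$, such that for $L_0\le L<\infty$ and $0<h\le h_0$,
\[
k\big(\sqrt{h/L}+h\big)\le V_{L,h}(x)-M_L(x)\le K\big(\sqrt{h/L}+h\big).
\]
In particular, $M_L(x)\asymp1/L$ and $V_{L,h}(x)\asymp1/L+h$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. If $N\le N'$, apply Proposition~\ref{prop:upper} with $Q=\sqrt N$ and use $u(x)\le Kx/N$. If $N>N'$, then $V_{L,h}(x)\le V_{L',h}(x)\le Kh(1+x)$ by \eqref{eq:Lprime}. The last statement follows from Lemma~\ref{lem:u}(i).
\end{proof}

\begin{remark}\label{rem:ruin}
The ruin problem behaves differently. Let $0<x<b'\le b$, hold $\kappa X_{nh}^+$ at each date, and let $\rho$ be the hitting time of $b'$. By \eqref{eq:psidrift} and \eqref{eq:smooth},
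\[
\E e^{-\la\rho}\le(x/b')^p+Kh,
\]
with $K$ depending also on $b'$. With $b'=b$, this says that periodic rebalancing raises the minimum probability of lifetime ruin by only $O(h)$. For occupation time with fixed $L$, no $h$-strategy loses less than the order $\sqrt h$.
\end{remark}

\section{Properties of the Minimum Occupation Time and Rebalancing Strategies}\label{sec:prop}

We take up three questions.
\begin{enumerate}
\item How good is rebalancing to the continuous-time optimal position?
\item How small can the occupation time be made with unlimited credit?
\item How much credit is needed to approach that limit?
\end{enumerate}

\subsection{Rebalancing to $\pi^*$}

Let $\widetilde V_{L,h}(x)$ be the cost of the $h$-strategy $a_n=\pi^*(X_{nh})$. This is the scheme suggested by \citet{BY}. In this subsection, $x$ and $L_0$ are as in Theorem~\ref{thm:main}, and constants may depend on $w$.

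\begin{proposition}\label{prop:sampled}
For $L_0\le L<\infty$ and small $h$,
\[
\widetilde V_{L,h}(x)-M_L(x)\ge k\sqrt h,\qquad \frac{\widetilde V_{L,h}(x)}{V_{L,h}(x)}\ge k\min\Big(L\sqrt h,\ \frac1{\sqrt h}\Big).
\]
If $L^2h$ is sufficiently small, then also $\widetilde V_{L,h}(x)-M_L(x)\le K\sqrt h$.
\end{proposition}

\begin{proof}
The first inequality is the second assertion of Proposition~\ref{prop:lower}. The next one follows from $V_{L,h}(x)\le K(1/L+h)$. For the upper bound, apply Proposition~\ref{prop:upper} with $Q=\max(N,\sup\pi^*)\asymp N$, for which the cap is never active.
\end{proof}

Dividing these estimates and those of Theorem~\ref{thm:main} by $M_L(x)\asymp1/L$ gives the following corollary.

\begin{cor}
Let $h\to0$, with $L=L(h)\in[L_0,\infty)$. Then $V_{L,h}(x)/M_L(x)\to1$ if and only if $Lh\to0$, and $\widetilde V_{L,h}(x)/M_L(x)\to1$ if and only if $L^2h\to0$.
\end{cor}

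For example, if $L=h^{-3/4}$, the capped rule attains $M_L$ to leading order. Rebalancing to $\pi^*$ costs at least $kh^{-1/4}$ times as much.

\subsection{Unlimited credit}

Under continuous trading, the infimum for $L=\infty$ is zero \citep[Proposition~3.7]{BY}. With periodic trading, the infimum for an individual in debt is positive and does not depend on the size of her debt.

\begin{proposition}\label{prop:exact}
For every $h>0$ and $x$, the value $V_{L,h}(x)$ decreases to $V_{\infty,h}(x)$ as $L\to\infty$. If $x\ge b$, that is, if $w\le0$, then
\[
V_{\infty,h}(x)=v_h:=\frac{\int_0^he^{-\la t}q(t)\,dt}{1-e^{-\la h}q(h)},
\]
with $q$ as in \eqref{eq:q}. Moreover, $v_h/h\to1$ as $h\to0$.
\end{proposition}

\begin{proof}
For the first statement, interchange the infima over $L$ and over strategies. Now let $x\ge b$. By \eqref{eq:q}, the event that $X_{jh}\ge b$ for all $j\le n$ has probability at least $q(h)^n$. Given this event, $X_{nh+t}>b$ with probability at least $q(t)$, for $0<t\le h$. Summing over $n$ gives $J_\infty\ge v_h$.

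Conversely, let $\iota=1$ if $\nu\ge0$ and $\iota=-1$ otherwise, and hold $a_n=\iota mX_{nh}^+$. Given $X_{nh}>0$, the probability that $X_{nh+t}>0$ is $\P(\iota Z_t<1/m)$, which decreases to $q(t)$ as $m\to\infty$. Once $X_{nh}\le0$, the individual is never in debt again. Hence $\limsup_{m\to\infty}J_\infty\le v_h$. Finally, $q(0+)=\frac12$.
\end{proof}

For $\mu=0.06$, $r=0.02$, $\sigma=0.2$, $\la=0.04$, and annual trading, $v_h\approx0.83$. No credit limit and no strategy can bring the expected time in debt below this value when initial wealth is non-positive. When $\mu-r<\sigma^2/2$, the minimizing sequence in the proof sells the risky asset short.

\subsection{Large credit limits}

A solvent individual might hope to gain by placing a large bet before she reaches zero wealth. The next lemma, proved in the Appendix, shows that such bets do not help to leading order.

\begin{lemma}\label{lem:onestep}
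For each $\epsilon>0$, there is $h_\epsilon>0$ such that, for $h\le h_\epsilon$, $x<b$, and $a\in\R$, the process $X_t=e^{rt}(x-aZ_t)$ satisfies
\begin{equation}\label{eq:onestep}
\frac1h\int_0^he^{-\la t}\,\P(X_t>b)\,dt+e^{-\la h}\,\E\psi(X_h)\ge\psi(x)-\epsilon\,\P(X_h\ge b).
\end{equation}
\end{lemma}

\begin{thm}\label{thm:limit}
Fix $w<c/r$ and let $x=c/r-w$. If $h\to0$ and $Lh\to\infty$, with $L=\infty$ allowed, then
\[
\frac{V_{L,h}(x)}h\to\psi(x)=\min\Big\{1,\Big(1-\frac{rw}c\Big)^p\Big\}.
\]
\end{thm}

\begin{proof}
{\it Lower bound.} It suffices to treat $L=\infty$ and, by Proposition~\ref{prop:exact}, $x<b$. Let $T$ be the first trading date with $X_T\ge b$. Apply \eqref{eq:onestep} to each period that starts before $T$, discount, and sum. The events $\{T=(n+1)h\}$ are disjoint, so
\[
\frac1h\,\E\int_0^Te^{-\la t}\one_{\{X_t>b\}}\,dt+\E e^{-\la T}\ge\psi(x)-\epsilon .
\]
By the proof of Proposition~\ref{prop:exact}, the conditional cost from time $T$ onward is at least $v_h$. Hence $J_\infty\ge\min(h,v_h)(\psi(x)-\epsilon)$, and $\liminf V_{L,h}(x)/h\ge\psi(x)$.

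\smallskip\noindent{\it Upper bound, Step 1.} Fix $\Gamma\ge1$. Eventually $\Gamma N'\le N$. We construct a strategy whose cost from any $y$ is at most
\begin{equation}\label{eq:reserve}
Kh\big(\one_{\{y>0\}}+y^+/\Gamma\big),
\end{equation}
with $K$ independent of $\Gamma$. It holds nothing once $X\le0$ at a trading date. Until then, it alternates between descents and trials.

A {\it descent} follows the rule $y\mapsto\Gamma a(y/\Gamma)$, with $a$ the rule in \eqref{eq:Lprime}, until the first trading date with $X\le\Gamma b$. We charge all the time that it takes. If $X$ reaches $\Gamma N'$ first, we charge a further $1/\la$, which covers all later costs. By linearity of \eqref{eq:hold} and by \eqref{eq:Lprime}, the criterion \eqref{eq:J} of this rule, with levels $\Gamma b$ and $\Gamma N'$ in place of $b$ and $N$, is at most $Kh(1+y^+/\Gamma)$. Each period of the descent starts above $\Gamma b$. By \eqref{eq:q}, the criterion counts each instant of such a period with conditional probability at least $q(h)\ge\frac14$. So the expected charge for a descent is at most five times the criterion.

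A {\it trial} starts from $y\le\Gamma b$ and holds $\Gamma/\sqrt h$ for one period. It ends with $X_h\le0$ with probability at least $\P(Z_h\ge b\sqrt h)\ge k$. By \eqref{eq:mom}, $\E\sup_{t\le h}X_t^+\le K\Gamma$, so $X$ reaches $N$ during the trial with probability at most $K\Gamma/N\le Kh$. Thus a trial and the following descent together cost at most $Kh$. The expected number of trials is at most $1/k$, which proves \eqref{eq:reserve}.

\smallskip\noindent{\it Step 2.} Fix $m$, $n$, and $y_0$, and start from $0<y\le y_0$. Hold $mX^+/\sqrt h$ at each of the first $n$ dates, and then use the strategy of Step 1. In a period that starts with $X>0$, the probability that $X$ is positive after time $sh$ converges to $\Phi(1/(m\sigma\sqrt s))$. Put
\[
q_m=\Phi\Big(\frac1{m\sigma}\Big),\qquad \bar q_m=\int_0^1\Phi\Big(\frac1{m\sigma\sqrt s}\Big)\,ds .
\]
By \eqref{eq:mom}, $\E\sup_{t\le nh}X_t^+\le K_{m,n}y_0$. So the probability of reaching $N$ by time $nh$ is $O(1/N)=o(h)$. Together with \eqref{eq:reserve}, this gives
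\[
\limsup\ \sup_{0<y\le y_0}\frac{J_L(y;\pi)}h\le\frac{\bar q_m}{1-q_m}+Kq_m^n+\frac{K_{m,n}y_0}\Gamma .
\]
Both $q_m$ and $\bar q_m$ tend to $\frac12$ as $m\to\infty$. Choosing $m$, then $n$, then $\Gamma$, we make the right side less than $1+\epsilon$. This settles the case $x\ge b$.

\smallskip\noindent{\it Step 3.} For $x<b$, fix $b'\in(x,b)$. Hold $\kappa X^+$ until the first trading date $T$ with $X_T\ge b'$, and then use Step 2. Up to time $T$, we have $X\le y_0:=2(1+\kappa)b<N$. In a period that starts before $T$, being in debt requires $|Z_t|\ge k$, with $k$ depending on $b'$. By \eqref{eq:mom}, the cost incurred before $T$ is therefore $O(h^2)$. By Remark~\ref{rem:ruin}, $\E e^{-\la T}\le(x/b')^p+O(h)$. Hence $\limsup V_{L,h}(x)/h\le(1+\epsilon)(x/b')^p$. Let $\epsilon\downarrow0$ and $b'\uparrow b$.
\end{proof}

Thus, for small $h$, credit much larger than $1/h$ brings no further gain to leading order. The individual should minimize her probability of ruin until she is close to zero wealth, and each ruin then costs her one trading period on average.

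\section{Extensions}\label{sec:ext}

We do not identify the leading constant in Theorem~\ref{thm:main} for fixed $L$, nor the limit of $V_{L,h}/h$ when $Lh$ tends to a positive number. We also do not treat an age-dependent hazard rate, for which the scheme of \citet{BY} involves a second approximation. Proposition~\ref{prop:sampled} shows that the scheme can be far from optimal even when that approximation is exact.

\appendix
\section{Proofs of Lemmas~\ref{lem:Z} and~\ref{lem:onestep}}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
The moment bound is standard. For the density bound, put $y=\log(1+\zeta)/\sqrt t$. Because $t\le1$, we have $\zeta/\sqrt t\le e^y$. Hence
\[
(\zeta/\sqrt t)^m\,\zeta f_t(\zeta)\le\sigma^{-1}e^{(m+1)y}\,\Phi'\big((y-\nu\sqrt t)/\sigma\big)\le K_m .
\]

Next, $\xi_s=\pm F_t(U_s)$, in which $F_t(y)=(e^{y\sqrt t}-1)/\sqrt t$ and $U$ is a Brownian motion with variance $\sigma^2$ and drift $\nu\sqrt t$. We have $F_t(0)=0$, and $F_t$ tends to the identity in $C^1([-4,4])$ as $t\to0$. On $\{|U_1|\le4\}$, the Girsanov density of $U$ with respect to $\sigma B$ is bounded below. So \eqref{eq:tube} and \eqref{eq:dens} reduce to two facts about $\sigma B$. First, with positive probability it stays in $(-\frac14,\frac14)$ on $[0,1]$ and is positive on $[\frac12,1]$. Second, on $\{\sup_{[0,1]}|\sigma B|<2.9\}$, the sub-probability density of $\sigma B_s$ is bounded below on $[-2.1,2.1]$, uniformly in $s\in[\frac12,1]$. Both follow from the Markov property and the continuity and positivity of the transition density of Brownian motion killed outside an interval.
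\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
The inequality is trivial for $x\le0$, so let $0<x<b$. We first prove its Gaussian counterpart:
\begin{equation}\label{eq:gauss}
\int_0^1\P(x+sB_t>b)\,dt+\E\psi(x+sB_1)\ge\psi(x)\qquad\text{for all }s>0 .
\end{equation}
The tangent to $\bar\psi$ at $x$ takes the value $0$ at some $x_0<x$ and the value $1$ at some $x_1\ge b$. The function $\psi$ dominates this tangent truncated to $[0,1]$. Put $z=(x_1-x)/s$ and $z'=(x-x_0)/s$, and define
\[
g(z)=\E(B_1-z)^+,\qquad G(z)=\E\big((B_1-z)^+\big)^2,\qquad \bar\Phi=1-\Phi .
\]
By It\^o's formula, $G(z)=\int_0^1\P(B_t>z)\,dt$. The left side of \eqref{eq:gauss} is therefore at least
\[
G(z)+\frac{z'+g(z')-g(z)}{z+z'},\qquad\text{while}\qquad\psi(x)=\frac{z'}{z+z'} .
\]
It remains to show that $g(z)-g(z')\le(z+z')G(z)$. This is clear if $z'\le z$. Otherwise, put $t=z'-z>0$, and write $g$, $G$, and $\bar\Phi$ for the values at $z$. We use $G=\bar\Phi-zg$ and the Cauchy--Schwarz inequality $g^2\le G\bar\Phi$. If $tg\le2G$, then
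\[
(2z+t)G=t\bar\Phi+z(2G-tg)\ge t\bar\Phi\ge g(z)-g(z').
\]
If $tg>2G$, then $(2z+t)G\ge2G(zg+G)/g=2G\bar\Phi/g\ge2g$. This proves \eqref{eq:gauss}.

\smallskip\noindent{\it Small positions.} Suppose that $|a|\sqrt h\le s_0\le1$. By \eqref{eq:psidrift} and \eqref{eq:mom}, $e^{-\la h}\E\bar\psi(X_h)\ge\psi(x)$. Let $\rho$ be the hitting time of $b$. On $\{\rho\le h\}$, we have $|\pi_\rho|\le K(1+|a|)$ by \eqref{eq:hold}. Restarting at $\rho$ and using \eqref{eq:mom} and \eqref{eq:q}, we find that on this event
\[
\E\big[(\bar\psi(X_h)-1)^+\,\big|\,\F_\rho\big]\le K(s_0+\sqrt h),\qquad \P(X_h\ge b\,|\,\F_\rho)\ge\tfrac14 .
\]
Hence $\E(\bar\psi-\psi)(X_h)\le K(s_0+\sqrt h)\,\P(X_h\ge b)$. Fix $s_0$ with $Ks_0\le\epsilon/2$. Then \eqref{eq:onestep} holds for small $h$.

\smallskip\noindent{\it Large positions.} Suppose that $s=|a|\sqrt h>s_0$, and put $\xi_t=-\sgn(a)Z_{th}/\sqrt h$. The left side of \eqref{eq:onestep} is at least
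\[
e^{-\la h}\left[\int_0^1\P(x+s\xi_t>b)\,dt+\E\psi(x+s\xi_1)\right].
\]
For each $t>0$, the distribution function of $\xi_t$ converges uniformly to that of $\sigma B_t$ as $h\to0$. Since $\psi$ increases from $0$ to $1$, the bracket differs from its Gaussian counterpart by $o(1)$, uniformly in $x$ and $s$. By \eqref{eq:gauss}, the left side of \eqref{eq:onestep} is at least $\psi(x)-o(1)$. On the other hand, $\P(X_h\ge b)\ge\P(\xi_1\ge b/s_0)$ stays bounded away from zero. So \eqref{eq:onestep} again holds for small $h$.
\end{proof}

\end{document}
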